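# The Limits of Low-Degree Spectral Robustness for Correlation Clustering Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A random partition of $n$ items into a constant number of clusters is observed through pairwise labels, each correct with probability $1/2+\epsilon$, where $n^{-1/2}\ll\epsilon\ll1$. An adversary then changes $B$ labels. Semidefinite programming reconstructs the partition whenever $B=o(\epsilon n^2)$, while the spectral algorithm of Chierichetti, Panconesi, Re and Trevisan does so for $B=o(\epsilon^2n^2)$. We prove unconditionally that two broad classes of algorithms cannot close this gap.

The first class runs the power method on a fixed matrix, of any dimension, whose entries are polynomials in the input. If the total degree is $D=o(\epsilon^{-1/2})$, then $\omega(D^2\epsilon^2n^2+n\log n)$ changes make the Euclidean correlation of the output with the clusters vanish.

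The second class labels each item using the signs of boundedly many constant-degree polynomials, which may be chosen with private randomness. Here $\omega(\epsilon^{3/2}n^2)$ changes reduce every algorithm to random guessing. For two clusters and $\epsilon\ge n^{-1/7}$, we show that the exponent $3/2$ is exact.

## 1 Introduction

Semi-adversarial models test whether an algorithm for a random problem relies too much on the distribution of its input. A recurring finding is that semidefinite programs (SDPs) survive the adversary while spectral algorithms do not.

The two halves of this finding rest on different kinds of evidence. The robustness of an SDP is a theorem about all adversaries. The fragility of spectral methods is usually an attack on one matrix. This leaves open that another matrix, or a better way of rounding, would be as robust as the SDP. The possibility is a serious one: for many purely random problems, eigenvalues of low-degree matrix polynomials match the sum-of-squares hierarchy [HKP+17].

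The work of Chierichetti, Panconesi, Re and Trevisan [CPRT21] makes the question quantitative. Their spectral algorithm for correlation clustering is optimally robust when the adversary acts before the noise. When the adversary acts after the noise, its guarantee falls short of the SDP by a factor of $\epsilon$. We ask how much of this loss is inherent in the method.

### 1.1 Our Setting

Each of $n$ items joins one of $k$ clusters uniformly and independently. The zero-error matrix $M$ has entry $+1$ for pairs in the same cluster and $-1$ for other pairs. Flipping each pair independently with probability $1/2-\epsilon$ gives $M'$. A *post-adversary*, which sees $M'$ and the clusters, flips at most $B$ further pairs and gives the result $M''$ to the algorithm.

Throughout, $k\ge2$ is constant, $n\to\infty$, and
$$\epsilon=\omega(n^{-1/2}),\qquad \epsilon=o(1).$$

### 1.2 Our Contribution

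**Table 1.** Post-adversarial budgets for $\epsilon=n^{-a}$ with fixed $0<a<1/2$. In the first row, success means constant Euclidean correlation with the clusters. In the others it means $o(n)$ misclassified items.

| Class | Some algorithm succeeds | Every algorithm fails |
|---|---|---|
| Power method on a fixed matrix polynomial, polylogarithmic total degree | $o(\epsilon^2n^2)$ [CPRT21] | $\epsilon^2n^2\,\mathrm{polylog}\,n$ (Corollary 4.2) |
| Signs of boundedly many constant-degree polynomials per item | $\epsilon^{3/2+\delta}n^2$ for any fixed $\delta>0$, if $k=2$ and $a\le1/7$ (Theorem 6.1) | $\omega(\epsilon^{3/2}n^2)$ (Corollary 5.2) |
| SDP | $o(\epsilon n^2)$ [MMV16] | $\Omega(\epsilon n^2)$ [CPRT21] |

**Changing the Matrix.** Let $Q$ be a matrix whose entries are degree-$d$ polynomials in the input. Examples are the input itself, its unnormalized Laplacian, and matrices that count non-backtracking walks, self-avoiding walks or motifs. Suppose $\omega(n\log n)\le B\le o(\epsilon n^2)$. We show that $t$ steps of the power method on $Q$ can withstand budget $B$ only if
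$$d(t+1)=\Omega\big(\sqrt B/(\epsilon n)\big).$$
Among such algorithms with polylogarithmic $d$ and $t$, the guarantee of [CPRT21] is therefore optimal up to logarithmic factors. The result extends to exact leading eigenvectors under an eigenvalue gap.

It also gives an exponential separation for detection. In the same range of $B$, a robust operator-norm test with constant degree and constant gap needs dimension $\exp(\Omega(\sqrt B/(\epsilon n)))$. This can be as large as $\exp(n^{1/4-o(1)})$, while an $n\times n$ SDP solves the same problem.

**Changing the Rounding.** A vector can have small Euclidean correlation with the clusters and still have mostly correct signs, so rounding needs a separate argument. We construct one adversary, making $O(\epsilon^{3/2}n^2)$ changes, that works against all polynomials of a given constant degree. With probability $0.99$, each of them is within one percent of its value on a matrix *independent of the clusters*. No symmetry, normalization or bound on the coefficients is assumed.

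**A Matching Algorithm.** For two clusters and $\epsilon\ge n^{-1/7}$, the sign of an explicit randomized polynomial of degree $O(1/\delta)$ tolerates $\epsilon^{3/2+\delta}n^2$ changes. In this range, constant-degree threshold algorithms recover exactly half of the exponent that separates the spectral algorithm from the SDP.

Our lower bounds do not cover algorithms that alternate spectral steps with trimming or reweighting. They also do not cover sign rounding of exact eigenvectors or of polynomials of growing degree.

### 1.3 Roadmap

Section 2 reviews related work and Section 3 collects our tools. Section 4 proves the lower bounds for spectral algorithms, and Section 5 the lower bound for threshold algorithms. Section 6 gives the matching algorithm.

## 2 Related Work

**Semi-Adversarial Clustering.** The post-adversary is the outlier model of Makarychev, Makarychev and Vijayaraghavan [MMV16], who gave an optimally robust SDP. See also Guédon and Vershynin [GV16]. The closest work to ours is [CPRT21]. For $\epsilon=\Omega((\log n/n)^{1/3})$, it creates a spurious eigenvector of $M''$ by planting a block on $\Theta(\epsilon n)$ items. Section 4 builds on that attack, using many blocks of different strengths. Moitra, Perry and Wein [MPW16] showed that monotone changes can move the information-theoretic threshold. Our lower bounds apply at budgets where reconstruction remains possible in polynomial time.

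**Spectral Algorithms and SDPs.** Particular spectral methods have been shown to be robust or fragile in block models [BJK+24] and in sparse PCA [dKNS20]. Robust algorithms near the Kesten–Stigum threshold combine spectral steps with trimming or with an SDP [MRW24, HHM+26], and so lie outside our classes. The equivalence of [HKP+17] concerns inputs without an adversary.

**Low-Degree Polynomials.** Several recent papers show that low-degree moments can miss efficient algorithms [CL26, JV26, Mao26]. Among them, Jia and Vijayaraghavan [JV26] also use exact moment matching, for scale mixtures in robust subspace recovery. Matching moments does not by itself control the sign of a polynomial. Diakonikolas, Kane, Liu and Pittas [DKLP25] proved lower bounds against polynomial threshold tests for non-Gaussian component analysis, a problem believed to be hard. We are not aware of earlier lower bounds on the corruption budget for either of our two classes in clustering.

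**Techniques.** The Chebyshev nodes of Section 4 come from the polynomial method and bounded indistinguishability [NS94, BIVW16]. Weighting an atom inversely to its position is a device from moment matching in property estimation [WY16]. Lemma 5.4 is a qualitative case of the restriction lemma of Kabanets, Kane and Lu [KKL17]. We include a short proof using Erdős's antichain argument [Erd45].

## 3 Preliminaries

Let $\Omega$ be the set of symmetric $n\times n$ matrices with zero diagonal and $\pm1$ entries elsewhere. We regard $M'$ and $M''$ as elements of $\Omega$. We write $\mathrm{dist}$ for Hamming distance, counting unordered pairs in the case of matrices. Polynomials have arbitrary real coefficients, which may depend on $n,k,\epsilon,B$. Degree bounds are at least $1$, and logarithms are natural.

Let $x_i\in[k]$ be the label of item $i$. Let $X\in\mathbb R^{n\times k}$ have rows $e_{x_i}-\mathbf 1/k$, and put
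$$\kappa=XX^T,\qquad \kappa_{ij}=\mathbb 1[x_i=x_j]-\tfrac1k,\qquad \rho=4\epsilon,\qquad \mu=2\epsilon\left(\tfrac2k-1\right).$$
Then $\mathbb E[M'_{ij}\mid x]=\mu+\rho\kappa_{ij}$ for $i\ne j$. A vector $v$ is *uncorrelated* with the clusters if $\|X^Tv\|^2\le o(n)\|v\|^2$. A *null matrix* is an element of $\Omega$ with independent entries of mean $\mu$.

For a symmetric $K$ with $|K_{ij}|\le1/4$, let $\mathbb P_K$ be the law on $\Omega$ with independent entries of mean $\mu+K_{ij}$. These means lie in $[-1/2,1/2]$. We often use the following conversion:

$$\text{A sample of }\mathbb P_K\text{ can be turned into one of }\mathbb P_{K'}\text{ by independent flips, pair }ij\text{ being flipped with overall probability }\tfrac12|K_{ij}-K'_{ij}|.\tag{1}$$

In a *block model*, the items have independent, finitely valued types, $K_{ij}$ is a function of the types of $i$ and $j$, and $Y\sim\mathbb P_K$.

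We identify a graph $H$ with its edge set, and write $V(H)$ for the set of its endpoints. Put $Y^H=\prod_{ij\in H}(Y_{ij}-\mu)$. The functions $Y^H$ with $|H|\le d$ span the polynomials of degree at most $d$ on $\Omega$. For a multigraph $H$, possibly with loops, let $\kappa(H)=\mathbb E\prod_{ij\in H}\kappa_{ij}$. Averaging over the label of a leaf shows that
$$\kappa(H)=0\quad\text{if $H$ has a vertex of degree one.}\tag{2}$$

### 3.1 The technical toolkit

We use the inequalities of Chernoff, Azuma and Paley–Zygmund. We also use the standard bound $\|M'-\mathbb E[M'\mid x]\|_{op}=O(\sqrt n)$, which holds with probability $1-o(1)$, and its analogue for a null matrix.

We need hypercontractivity in the following form [O'D14, Chapter 10]. Suppose $g$ is a sum of functions, each depending on at most $d$ of a family of independent variables whose atoms all have probability at least $p_0$. Then $\|g\|_4\le C\|g\|_2$ and $\|g\|_2\le C\|g\|_1$, with $C=C(d,p_0)$.

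**Lemma 3.1.** *Let $Y$ follow a block model, and let $h$ have degree at most $d$.*

*(a) $\max_\Omega|h|\le n^{3d}\,\mathbb E|h(Y)|$.*

*(b) If all atoms of all types have probability at least $p_0$, then $\mathbb Eh^4\le C(d,p_0)(\mathbb Eh^2)^2$.*

*Proof.* Condition on the types. Let $\chi_{ij}$ be $Y_{ij}$ standardized to mean zero and variance one, so $|\chi_{ij}|\le\sqrt3$. The products $\chi_H$ form an orthonormal basis. Expanding $h$ in it gives
$$\max|h|\le\sum_{|H|\le d}3^{|H|}\;\mathbb E[|h|\mid\text{types}]\le n^{3d}\,\mathbb E[|h|\mid\text{types}].$$
Averaging proves (a).

For (b), let $V=\mathbb E[h^2\mid\text{types}]$. Hypercontractivity in the entries gives $\mathbb E[h^4\mid\text{types}]\le CV^2$. Moreover $V$ is nonnegative and is a sum of functions of at most $4d$ types, so $\mathbb EV^2\le C(\mathbb EV)^2$. ∎

### 3.2 The SDP Benchmark

For comparison, we recall why semidefinite programming works.

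**Proposition 3.2** (following [GV16, MMV16]). *If $B=o(\epsilon n^2)$, then with probability $1-o(1)$ an $n\times n$ SDP reconstructs the clusters with $o(n)$ errors. Its value also distinguishes all $B$-corruptions of $M'$ from all $B$-corruptions of a null matrix.*

*Proof.* Maximize $\sum_{i\ne j}(M''_{ij}-\mu)U_{ij}$ subject to $U\succeq0$, $U_{ii}=1-1/k$ and $U_{ij}\ge-1/k$. A feasible $U$ has trace at most $n$ and entries bounded by $1$. So the objective equals $\rho\langle\kappa,U\rangle\pm O(n^{3/2}+B)$, and in the null case only the error term is present. The optimum is thus $\Theta(\epsilon n^2)$ in one case and $o(\epsilon n^2)$ in the other.

The matrix $\kappa$ is feasible, and every feasible $U$ satisfies $\kappa_{ij}(\kappa_{ij}-U_{ij})\ge|\kappa_{ij}-U_{ij}|/k$. Hence an optimal $U$ has $\sum_{ij}|U_{ij}-\kappa_{ij}|=o(n^2)$. Rounding its entries recovers all but $o(n^2)$ entries of $M$. The rows of $k$ successive random unassigned pivots then give the clusters. ∎

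## 4 Limitations of Low-Degree Spectral Algorithms

In this section the polynomials are fixed in advance and known to the adversary, whose running time is unrestricted.

**Theorem 4.1.** *Let $D=D(n)$, and suppose*
$$B=\omega(D^2\epsilon^2n^2+n\log n),\qquad B=o(\epsilon n^2).\tag{3}$$

*(a) Let $F:\Omega\to\mathbb R^{n\times N}$ have entries of degree at most $D$, with $N$ arbitrary. With probability $1-o(1)$, the post-adversary can ensure*
$$\|X^TF(M'')\|_F^2\le o(n)\,\|F(M'')\|_F^2.$$

*(b) For every polynomial $p$ of degree at most $D$, at least one of the following events has probability $1-o(1)$:*

- *$M'$ is within distance $B$ of a matrix with $p\le0$;*
- *a null matrix is within distance $B$ of a matrix with $p>0$.*

*The $o(\cdot)$ terms do not depend on $F$, $N$ or $p$.*

**Corollary 4.2.** *Let $Q$ be a square matrix with entries of degree at most $d$.*

*(a) (Power method.) Let $Q$ be $N\times N$, let $A$ be an $n\times N$ matrix with entries of degree at most $d$, and let $g$ be a private standard Gaussian vector. If (3) holds with $D=d(t+1)$, the post-adversary can make $A(M'')Q(M'')^tg$ uncorrelated with the clusters, with probability $1-o(1)$.*

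*(b) (Eigenvectors.) Let $Q$ be symmetric and $n\times n$, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Let $r$ be constant and $0<\gamma<1$. Suppose (3) holds with $D=rd\lceil\gamma^{-1}\log(2n)\rceil$. With probability $1-o(1)$, the post-adversary can ensure that either $|\lambda_{r+1}|\ge(1-\gamma)|\lambda_r|$, or every vector in the span of the $r$ leading eigenvectors of $Q(M'')$ is uncorrelated with the clusters.*

*(c) (Eigenvalue tests.) Let $Q$ be symmetric and $N\times N$, let $0<\gamma\le1$, and let $\omega(n\log n)\le B\le o(\epsilon n^2)$. Suppose that, each with probability at least $1/2$, all $B$-corruptions of a null matrix have $\|Q\|_{op}\le1$ and all $B$-corruptions of $M'$ have $\|Q\|_{op}\ge1+\gamma$. Then*
$$d\log(2N)/\gamma=\Omega\big(\sqrt B/(\epsilon n)\big).$$

### 4.1 Proof Strategy

A clustering of strength $a$ on a fraction $u/a$ of the items contributes eigenvalues of order $un$, whatever the value of $a$. Planting it costs about $u^2n^2/a$ changes. The true clustering has $a\approx u\approx\rho$, while a block with constant $a$ costs only $O(\epsilon^2n^2)$.

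We use $m$ blocks whose strengths are read off $m$ equally spaced points of a circle. Rotating the points changes no moment of degree below $m$. At one angle, one block is the true clustering and the rest are cheap. At another, all blocks are cheap.

The moment identities show that the algorithm fails with probability at least $n^{-O(D)}$. Concentration of measure then lets the adversary reach a failing input from almost every starting point.

### 4.2 A Rotating Family of Block Models

By (3), we can choose an integer $m=\omega(D)$ with $m^2\rho^2n^2=o(B)$. Then $\rho m^2=o(1)$, and so $m=o(n^{1/4})$. Define
$$a(\theta)=\rho+\left(\tfrac14-\rho\right)\sin^2\tfrac\theta2,\qquad \frac1u=\sum_{b=0}^{m-1}\frac1{a(2\pi b/m)}.$$

For an angle $\theta$, write $a_b=a(\theta+2\pi b/m)$. In the model $\mathcal D_\theta$, each item receives a uniform label. Independently, it joins block $S_b$ with probability $u/a_b$, and no block with the remaining probability. We set $K_{ij}=a_b\kappa_{ij}$ if $i,j\in S_b$ for some $b$, and $K_{ij}=0$ otherwise. Finally $Y\sim\mathbb P_K$.

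These probabilities sum to at most one. Indeed, $a(\theta)=c_0-c_1\cos\theta$ with $c_0>c_1>0$, so expanding a geometric series shows that $1/a$ has nonnegative Fourier coefficients. The same is true of $\sum_b1/a(\theta+2\pi b/m)$, which is therefore largest at $\theta=0$.

The inequality $\sin(\pi y)\ge2\min(y,1-y)$ on $[0,1]$ gives
$$\sum_{b\ge1}\frac1{a_b}=O(m^2)\ \text{ at }\theta=0,\qquad\sum_{b\ge0}\frac1{a_b}=O(m^2)\ \text{ at }\theta=\frac\pi m.\tag{4}$$
Since $a(0)=\rho$, it follows that $u=(1-o(1))\rho$.

Let $X_b$ be $X$ with the rows outside $S_b$ set to zero. For $F$ as in Theorem 4.1, put $\Gamma_b=a_b\|X_b^TF(Y)\|_F^2$.

**Lemma 4.3.** *The expectation under $\mathcal D_\theta$ of a polynomial of degree less than $m$ does not depend on $\theta$. Moreover,*
$$\mathbb E_0\,\Gamma_0\le\frac{5D}m\sum_b\mathbb E_0\,\Gamma_b.$$

*Proof.* For $0\le j<m$, the power sum $P_j=\sum_ba_b^j$ does not depend on $\theta$, because $a^j$ is a trigonometric polynomial of degree less than $m$.

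The product $\prod_{ij\in H}K_{ij}$ vanishes unless each component of $H$ lies within one block. Writing $v(C)$ and $e(C)$ for the numbers of vertices and edges of a component $C$, we get
$$\mathbb E_\theta Y^H=\kappa(H)\prod_Cu^{v(C)}P_{e(C)-v(C)}.$$
By (2), either $\kappa(H)=0$ or every component satisfies $0\le e(C)-v(C)\le|H|$. This proves the first claim.

For the second, expand
$$\Gamma_b=\sum_{i,j}a_b\kappa_{ij}\mathbb 1[i,j\in S_b]\,(FF^T)_{ij}.$$
Each $(FF^T)_{ij}$ is a combination of functions $Y^H$ with $|H|\le2D$. Add the edge $ij$ to $H$, possibly as a loop or a parallel edge, and let $C_*$ be its component. Then
$$\mathbb E_\theta\big[a_b\kappa_{ij}\mathbb 1[i,j\in S_b]Y^H\big]=\kappa(H+ij)\,u^{v(C_*)}a_b^{e(C_*)-v(C_*)}\prod_{C\ne C_*}u^{v(C)}P_{e(C)-v(C)}.$$
When $\kappa(H+ij)\ne0$, every difference $e-v$ lies between $0$ and $2D<m$. Therefore $\mathbb E_\theta\Gamma_b=\Phi(a_b)$, for one polynomial $\Phi$ of degree at most $2D$ that depends on neither $\theta$ nor $b$.

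The function $\Phi(a(\theta))=\mathbb E_\theta\Gamma_0$ is a nonnegative trigonometric polynomial of degree at most $2D$. Each of its $4D+1$ Fourier coefficients is bounded in absolute value by its mean $\bar\Phi$. Thus $\mathbb E_0\Gamma_0\le5D\bar\Phi$, while $\sum_b\mathbb E_0\Gamma_b=m\bar\Phi$. ∎

An *outcome* of $\mathcal D_\theta$ consists of the labels, the blocks and the matrix. Call it *regular* if $|S_b|\le2un/a_b$ for all $b$. Under $\mathcal D_0$ every item lies in a block, so by (4) a regular outcome has
$$n-|S_0|=O(\rho m^2n)=o(n).\tag{5}$$

**Lemma 4.4.** *Let $\mathcal E$ have probability at least $n^{-9D}$ under $\mathcal D_0$. With probability $1-o(1)$ over $(x,M')$, there is a regular outcome in $\mathcal E$, with labels $\tilde x$ and matrix $Y$, such that $\mathrm{dist}(x,\tilde x)=o(n)$ and $\mathrm{dist}(M',Y)\le B$.*

*The same holds with $\mathcal D_{\pi/m}$ in place of $\mathcal D_0$, and a null matrix independent of $x$ in place of $M'$.*

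*Proof.* Every block has expected size $\Omega(\rho n)$. By Chernoff's inequality, an outcome is regular except with probability $e^{-\omega(\sqrt n)}$. For a regular outcome of $\mathcal D_0$, (4) and (5) give
$$\sum_{i<j}|K_{ij}-\rho\kappa_{ij}|\le\rho n(n-|S_0|)+\sum_{b\ge1}a_b|S_b|^2=O(m^2\rho^2n^2).$$
Use (1) to turn $Y$ into $\tilde M\sim\mathbb P_{\rho\kappa}$. The pair $(\tilde x,\tilde M)$ has the law of $(x,M')$. Given regularity, the conversion makes $O(m^2\rho^2n^2)=o(B)$ flips, except with probability $e^{-n}$.

Let $\mathcal A$ be the set of pairs $(\tilde x,\tilde M)$ for which some regular outcome in $\mathcal E$ has labels $\tilde x$ and a matrix within distance $B/2$ of $\tilde M$. Put $\ell=10D\log n=o(\sqrt n)$. We have shown that $\Pr((x,M')\in\mathcal A)\ge e^{-\ell}$. Define
$$\phi(x,M')=\min_{(\tilde x,\tilde M)\in\mathcal A}\big[\rho n\,\mathrm{dist}(x,\tilde x)+\mathrm{dist}(M',\tilde M)\big].$$

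Expose the labels one at a time, and then the entries. By (1), changing one label changes the conditional expectation of $\phi$ by at most $2\rho n$. Changing one entry changes $\phi$ by at most $1$. Since $\rho^2n\ge1$, Azuma's inequality gives
$$\Pr(|\phi-\mathbb E\phi|\ge s)\le2\exp\left(-\frac{s^2}{10\rho^2n^3}\right).$$
For $s=5\rho n^{3/2}\sqrt\ell$ this is less than $e^{-\ell}$. As $\phi$ vanishes on $\mathcal A$, we get $\mathbb E\phi\le s$. Hence $\phi\le2s$ with probability $1-o(1)$.

Finally, $s=O(D\rho^2n^2+n\log n)=o(B)$ and $s/(\rho n)=o(n)$. This proves the first statement.

For the second, convert $Y$ into a null matrix. By (4), a regular outcome of $\mathcal D_{\pi/m}$ has $\sum_{i<j}|K_{ij}|\le\sum_ba_b|S_b|^2=O(m^2\rho^2n^2)$. The rest of the argument is unchanged. ∎

### 4.3 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* We may assume that $F$ and $p$ are not identically zero.

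(a) The blocks are disjoint and the rows of $X$ have norm at most one. By Cauchy–Schwarz,
$$\sum_b\Gamma_b\le\max_b(a_b|S_b|)\,\|F\|_F^2.\tag{6}$$
Let $G=\Gamma_0-\frac{5D}m\sum_b\Gamma_b-\|F\|_F^2$. Lemma 4.3 gives $\mathbb E_0G\le-\mathbb E_0\|F\|_F^2$. By (6) and Lemma 3.1(a), we always have
$$G\ge-n\|F\|_F^2\ge-n^{6D+1}\,\mathbb E_0\|F\|_F^2.$$
So the event $\{G\le0\}$ has probability at least $n^{-6D-1}$ under $\mathcal D_0$.

Apply Lemma 4.4 to this event, and let the adversary output $M''=Y$. Write $\tilde X_0$ for the matrix $X_0$ of the resulting outcome. Regularity, (6) and $G\le0$ give
$$\rho\,\|\tilde X_0^TF\|_F^2\le\left(\frac{10Dun}m+1\right)\|F\|_F^2=o(\rho n)\,\|F\|_F^2.$$
By (5), the matrices $X$ and $\tilde X_0$ differ in $o(n)$ rows. Hence $\|X-\tilde X_0\|_F^2=o(n)$, and the claim follows from the triangle inequality.

(b) By Lemma 4.3, $\mathbb E_0p=\mathbb E_{\pi/m}p$. Suppose this value is at most zero. Then Lemma 3.1(a) gives
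$$\mathbb E_0\max(-p,0)\ge\tfrac12\mathbb E_0|p|\ge\tfrac12n^{-3D}\max|p|.$$
So $p\le0$ with probability at least $n^{-3D}/2$ under $\mathcal D_0$. If the common value is positive, the same argument shows that $p>0$ with at least this probability under $\mathcal D_{\pi/m}$. In both cases Lemma 4.4 finishes the proof. ∎

*Proof of Corollary 4.2.* (a) Apply Theorem 4.1(a) to $F=AQ^t$. If $F(M'')=0$, the output is zero. Otherwise $\mathbb E_g\|X^TFg\|^2=\|X^TF\|_F^2$. Also,
$$\mathbb E_g\exp\big(-s\|Fg\|^2/\|F\|_F^2\big)\le(1+2s)^{-1/2}\qquad(s>0).$$
Taking $s=1/\delta$ gives $\Pr(\|Fg\|^2\le\delta\|F\|_F^2)\le2\sqrt\delta$. Apply Markov's inequality to $\|X^TFg\|^2$ and let $\delta\to0$ slowly.

(b) Let $t=\lceil\gamma^{-1}\log(2n)\rceil$. For $z\in\mathbb R^n$, let $\iota_z:\wedge^r\mathbb R^n\to\wedge^{r-1}\mathbb R^n$ be contraction with $z$. Let row $i$ of $F$ list the entries of $\iota_{e_i}(\wedge^rQ)^t$, which have degree at most $rdt$.

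Let $v_j$ be orthonormal eigenvectors of $Q$, and put $\lambda_I=\prod_{j\in I}\lambda_j$. Evaluating in the basis of wedge products of the $v_j$ gives
$$\|z^TF\|^2=\sum_{|I|=r}\lambda_I^{2t}\sum_{j\in I}\langle z,v_j\rangle^2,\qquad\|F\|_F^2=r\sum_{|I|=r}\lambda_I^{2t}.$$
Suppose $|\lambda_{r+1}|<(1-\gamma)|\lambda_r|$. At most $n^{2j}$ sets $I$ have exactly $j$ elements outside $[r]$, and each of them has $\lambda_I^{2t}\le(2n)^{-2j}\lambda_{[r]}^{2t}$. Thus $\|F\|_F^2\le2r\lambda_{[r]}^{2t}$. Theorem 4.1(a) now gives $\sum_{j\le r}\|X^Tv_j\|^2=o(n)$.

(c) Take $p=\mathrm{tr}\,Q^{2t}-N$ with $t=\lceil\gamma^{-1}\log(2N)\rceil$. It is nonpositive when $\|Q\|_{op}\le1$ and positive when $\|Q\|_{op}\ge1+\gamma$. If its degree bound $2dt$ were $o(\sqrt B/(\epsilon n))$ along a subsequence, this would contradict Theorem 4.1(b). ∎

## 5 Limitations of Threshold Rounding

A *threshold algorithm* has two constant parameters, $D$ and $q$. For each item it chooses $q$ polynomials of degree at most $D$, and a rule that maps their signs to a label in $[k]$. These choices may use private randomness, shared between items and independent of the input. Random starting vectors, random pivots and subsampling are therefore allowed.

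**Theorem 5.1.** *Fix $D$ and $0<\eta<1$. For large $n$, there is a randomized post-adversary making $O_{D,\eta,k}(\epsilon^{3/2}n^2)$ changes in expectation with the following property. The pair $(x,M'')$ can be coupled with a random $Z\in\Omega$, independent of $x$, so that every polynomial $f$ of degree at most $D$ satisfies*
$$\Pr\big(|f(M'')-f(Z)|\le\eta\,|f(Z)|\big)\ge1-\eta.$$

**Corollary 5.2.** *Fix $D$ and $q$, and let $B=\omega(\epsilon^{3/2}n^2)$. There is a post-adversary with budget $B$ against which every threshold algorithm with these parameters correctly classifies at most $n/k+o(n)$ items in expectation. This holds even under the best permutation of the output labels.*

### 5.1 Proof Strategy

We first construct a cheap *decoy* distribution that dominates the signal. This means that any polynomial that is large on a planted clustering is, with constant probability, comparably large on the decoy.

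The decoy changes only pairs that touch a random set of $O(\epsilon n)$ items. Pairs with exactly one endpoint in this set receive bias $O(\sqrt\epsilon)$. This is the source of the cost $\epsilon^{3/2}n^2$.

The adversary then superimposes many independent decoys. A constant-degree polynomial usually changes little, relative to its value, when one of many exchangeable parts of its input is resampled. By domination, it also changes little when that part is replaced by the signal.

### 5.2 A Decoy That Dominates the Signal

Let $\mathcal P_\xi$ be the block model with uniform labels and $K=\xi\kappa$.

**Lemma 5.3.** *There are positive constants $c,C,\xi_0$, depending only on $D$ and $k$, with the following property. For $0<\xi\le\xi_0$, there is a mixture $\nu$ of laws $\mathbb P_K$, with $\mathbb E|K_{ij}|\le C\xi^{3/2}$ for $i\ne j$, such that every polynomial $h$ of degree at most $D$ satisfies*
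$$\Pr_{Y\sim\nu}\big(|h(Y)|\ge c\,\|h\|_{L^2(\mathcal P_\xi)}\big)\ge c.$$

*Proof.* **Construction.** Each item has a fresh uniform label and, independently, a *state*. A state consists of a weight $w$ and a mode, which is active or passive. Set
$$K_{ij}=w_iw_j\kappa_{ij}\,\big(1-\mathbb 1[i\text{ passive}]\,\mathbb 1[j\text{ passive}]\big).$$
The *ordinary* state is passive with weight $\sqrt\xi$. There are $4D$ other states: either mode, with weight $z_j=j/(4D)$ for $1\le j\le2D$. Thus $|K_{ij}|\le1/4$.

By inverting a Vandermonde matrix, choose $c_1,\dots,c_{2D}=O_D(1)$ such that
$$\xi\sum_jc_jz_j^d=\xi^{d/2}\qquad(2\le d\le2D+1).\tag{7}$$
Let $\alpha=A\xi$, where $A\ge1$ is a constant chosen below, and take $\xi_0$ small enough that $\alpha\le1$. Define a signed measure of total mass one on the states:
$$\pi^*=\delta_{\rm ordinary}+\frac\xi\alpha\sum_jc_j\big(\delta_{({\rm active},z_j)}-\delta_{({\rm passive},z_j)}\big).$$
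Put $\pi_s=(1-s)\cdot\mathrm{uniform}+s\,\pi^*$. There is $s_0=s_0(D)>0$ such that, for $0\le s\le s_0$, the measure $\pi_s$ gives every state probability at least $1/(8D+2)$.

To sample from $\nu$, pick $s$ uniformly from $4D+1$ equally spaced points of $[0,s_0]$. Place each item in a set $R$ independently with probability $\alpha$. Items in $R$ draw independent states from $\pi_s$, and all other items are ordinary. Then
$$\mathbb E|K_{ij}|\le2\alpha\sqrt\xi+\alpha^2=O(\xi^{3/2}).$$

**Extrapolation.** We may assume $h\ne0$. Write $h^2=\sum_{|H|\le2D}q_HY^H$, and let $\Psi_R(s)=\mathbb E[h^2\mid R,s]$. Each $H$ has at most $4D$ vertices, so $\Psi_R$ is a polynomial of degree at most $4D$. Its value at $s=1$ is obtained by integrating the states in $R$ against $\pi^*$.

Let $\zeta_i=1-\mathbb 1[i\in R]/\alpha$. At $s=1$, equation (7) gives, for every item $i$ and every $2\le d\le2D$,
$$\int w_i^d=\xi^{d/2},\qquad\int w_i^d\,\mathbb 1[i\text{ passive}]=\xi^{d/2}\zeta_i.$$
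By (2), only graphs $H$ with all degrees in this range contribute. Expanding the product of the mode factors over the edges of $H$, we obtain
$$\Psi_R(1)=\sum_Hq_H\kappa(H)\xi^{|H|}\sum_{G\subseteq H}(-1)^{|G|}\prod_{i\in V(G)}\zeta_i=\sum_G(-\xi)^{|G|}\Lambda_G\prod_{i\in V(G)}\zeta_i,\tag{8}$$
where
$$\Lambda_G=\sum_{H\supseteq G}q_H\kappa(H)\xi^{|H|-|G|}.$$
The constant term is $\Lambda_\emptyset=\|h\|^2_{L^2(\mathcal P_\xi)}$. We show next that it dominates the sum.

**Bounding the other terms.** Work under $\mathcal P_\xi$, conditionally on the labels $x$. Let $\sigma_e\ge\sqrt3/2$ be the standard deviation of $Y_e$, and let $\chi_G$ be the orthonormal basis from Lemma 3.1. Then
$$\mathbb E[Y^H\chi_G\mid x]=\mathbb 1[G\subseteq H]\prod_{e\in G}\sigma_e\prod_{e\in H\setminus G}\xi\kappa_e.$$
It follows that
$$\Lambda_G=\mathbb E_x\Big[\mathbb E[h^2\chi_G\mid x]\prod_{e\in G}\frac{\kappa_e}{\sigma_e}\Big].$$
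Jensen's inequality, Parseval's identity and Lemma 3.1(b) now give
$$\sum_G\Lambda_G^2\le(4/3)^{2D}\,\mathbb E_{\mathcal P_\xi}h^4\le C_1\Lambda_\emptyset^2.$$

The $\zeta_i$ are independent, with mean zero and variance at most $1/\alpha$. So products over distinct vertex sets are orthogonal. Only $O_D(1)$ graphs in (8) share a vertex set, and $|V(G)|\le2|G|$. Therefore
$$\mathbb E_R\big(\Psi_R(1)-\Lambda_\emptyset\big)^2\le C_2\sum_{G\ne\emptyset}\Big(\frac\xi\alpha\Big)^{2|G|}\Lambda_G^2\le\frac{C_1C_2}{A^2}\Lambda_\emptyset^2.$$
The constants $C_1,C_2$ depend only on $D$ and $k$. Choose $A$ with $A^2\ge8C_1C_2$. By Chebyshev's inequality, $\Psi_R(1)\ge\Lambda_\emptyset/2$ with probability at least $1/2$.

**Conclusion.** For each such $R$, Lagrange interpolation shows that one of the $4D+1$ grid points has $\Psi_R(s)=\Omega_D(\Lambda_\emptyset)$. Given this pair $(R,s)$, we have a block model whose atoms have probability at least $1/(k(8D+2))$. By Lemma 3.1(b) and the Paley–Zygmund inequality, $h^2\ge\Psi_R(s)/2$ with conditional probability $\Omega_{D,k}(1)$. ∎

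### 5.3 Hiding the Signal among Decoys

Write $z^{\oplus l}$ for $z\in\{0,1\}^J$ with coordinate $l$ flipped.

**Lemma 5.4** (cf. [KKL17]). *For every $D$ and $0<\eta<1$, the following holds for all sufficiently large $J$. If $p$ has degree at most $D$ on $\{0,1\}^J$, and $z$ and $l\in[J]$ are uniform, then*
$$\Pr\big(|p(z^{\oplus l})-p(z)|>\eta|p(z)|\big)\le\eta.$$

*Proof.* We use induction on the degree, the case of constants being trivial. The derivatives $\partial_lp=p|_{z_l=1}-p|_{z_l=0}$ have degree at most $D-1$.

Fix an integer $s$ with $2\lceil4/\eta\rceil/\sqrt s\le\eta/2$, and choose a uniformly random $s$-dimensional subcube. Call it *tame* if, for each of its directions $l$ and each of its ordered edges $(w,w')$,
$$|\partial_lp(w')-\partial_lp(w)|\le\eta'|\partial_lp(w)|.$$
Edges in direction $l$ satisfy this automatically. By induction and a union bound, for large $J$ the subcube is tame except with probability $2s^22^s\eta'$. Choose $\eta'$ so that this is at most $\eta/2$ and $(1+\eta')^s\le2$.

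On a tame subcube, each such $\partial_lp$ is identically zero, or has constant sign and satisfies $b_l\le|\partial_lp|\le2b_l$ for some $b_l>0$. In the first case put $b_l=0$. Order the directions so that $b_1\ge\dots\ge b_s$, and orient them so that $p$ is nondecreasing.

Consider a direction $j$ with $b_j>0$, and fix the coordinates after $j$. On the remaining $j$-dimensional cube, each set $\{y\le p<y+b_j\}$ is an antichain. By Sperner's theorem it has measure at most $1/\sqrt j$. So $\{|p|<2b_j/\eta\}$ has measure at most $\lceil4/\eta\rceil/\sqrt j$. Outside this set, $|\partial_jp|\le\eta|p|$.

Averaging over $j$, the failure probability on a tame subcube is at most $2\lceil4/\eta\rceil/\sqrt s\le\eta/2$. ∎

*Proof of Theorem 5.1.* Let $c$ be the constant of Lemma 5.3, and put $\eta'=c\eta^2/2$. Take $J$ from Lemma 5.4 for $D$ and $\eta'$. Let $\xi=J\rho$, which is at most $\xi_0$ for large $n$, and let $\nu$ be the corresponding decoy.

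Assign each pair of items independently to one of $J$ classes, uniformly at random. Draw independent matrices $Z^1,\dots,Z^J\sim\nu$, with kernels $K^1,\dots,K^J$. Independently, draw $Y^*\sim\mathcal P_\xi$ using the true labels $x$.

Let $Z$ take its class-$l$ entries from $Z^l$, for every $l$. Then $Z$ is independent of $x$. Let $M''$ agree with $Z$, except that its class-$1$ entries come from $Y^*$.

**The adversary can produce $M''$.** Given $x$ and $K^2,\dots,K^J$, the entries of $M''$ are independent, with means
$$\mu+\rho\kappa_{ij}+\frac1J\sum_{l\ge2}K^l_{ij}.$$
So the adversary draws these kernels and applies (1) to $M'$. This gives the required law of $(x,M'')$, with $O(\xi^{3/2}n^2)=O(\epsilon^{3/2}n^2)$ flips in expectation.

**The value of $f$ changes little.** Fix the classes and two independent decoys for each class. Use a bit $z_l$ to select the decoy of class $l$. The value of $f$ is then a polynomial of degree at most $D$ in $z$, so Lemma 5.4 applies. Since the classes are exchangeable, resampling $Z^1$ changes $f(Z)$ by more than $\eta'|f(Z)|$ with probability at most $\eta'$.

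Now condition on the classes and on $Z$. Define the degree-$D$ polynomial
$$h(Y)=f(Z\text{ with its class-1 entries taken from }Y)-f(Z).$$
By Markov's inequality, except with probability $\eta'/c$ we have
$$\Pr_{Y\sim\nu}\big(|h(Y)|>\eta'|f(Z)|\big)<c.$$
In that case Lemma 5.3 forces $c\|h\|_{L^2(\mathcal P_\xi)}\le\eta'|f(Z)|$.

We have $f(M'')-f(Z)=h(Y^*)$, and $Y^*$ is independent of the conditioning. By Chebyshev's inequality, $|h(Y^*)|>\eta|f(Z)|$ with probability at most $(\eta'/(c\eta))^2$. This also holds when $f(Z)=0$, since then $h=0$. The total failure probability is at most $\eta^2/2+\eta^2/4\le\eta$. ∎

*Proof of Corollary 5.2.* Fix $\eta$. By Markov's inequality, the adversary of Theorem 5.1 exceeds budget $B$ with probability $o(1)$. In that event let it make no changes.

Each polynomial has the same sign at $M''$ and $Z$, except with probability $\eta+o(1)$. Using the same private randomness, the algorithm's outputs on these two inputs therefore differ on at most $(q\eta+o(1))n$ items in expectation.

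Its output on $Z$ is independent of $x$. By Chernoff's inequality and a union bound over the $k!$ permutations, that output classifies at most $n/k+o(n)$ items correctly in expectation. Finally, let $\eta\to0$ slowly. ∎

## 6 A Threshold Algorithm with the Optimal Exponent

Let $k=2$, and encode the clusters by $\sigma\in\{\pm1\}^n$. Put $\beta=2\epsilon$, so that $\mathbb E[M'_{ij}\mid\sigma]=\beta\sigma_i\sigma_j$.

### 6.1 Proof Strategy

Paths of length three estimate $\beta^3\sigma_i\sigma_j$. With a budget well below $\epsilon^{3/2}n^2$, the adversary can spoil this estimate only by making many rows strongly correlated with $\sigma$. But any such row reveals the clusters through paths of length two. We add the two estimates, raising the second to a high power so that it takes over when it is needed.

### 6.2 Our Algorithm

Fix $0<\delta\le1/4$, and let $m$ be the smallest odd integer larger than $6/\delta$.

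**Algorithm** Two-or-Three, on input $Y=M''$.

1. Sample a pivot $j$ and a list $S$ of $\lceil\beta^{-5/2}\rceil$ items, uniformly and independently.
2. For each item $i$, output the sign of
$$f_i(Y)=\frac{(Y^3)_{ij}}{\beta^3n^2}+\sum_{s\in S}\left(\frac{(Y^2)_{is}(Y^2)_{js}}{\beta^3n^2}\right)^m.$$

This is a threshold algorithm with $q=1$ and $D=4m$.

**Theorem 6.1.** *Let $k=2$, $n^{-1/7}\le\epsilon=o(1)$ and $B\le\epsilon^{3/2+\delta}n^2$. Against every post-adversary, Two-or-Three misclassifies $o(n)$ items with probability $1-o(1)$.*

*Proof.* In this proof, inner products and norms of vectors are taken with respect to the uniform probability measure on $[n]$. Write
$$Y=\beta\sigma\sigma^T+W+E,\qquad E=M''-M',$$
and assume $\|W\|_{op}=O(\sqrt n)$. Let $Y_i,W_i,E_i$ denote rows, and put $N_i=W_i+E_i$. The entries of $N_i$ and $E_i$ are at most $2$ in absolute value. Define
$$T=Y/n,\qquad h=T\sigma,\qquad\tau=\beta^{3/2},\qquad\zeta=\beta^{\delta/2},\qquad w=\beta h/\tau.$$
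Note that $\|Tv\|_\infty\le\|v\|_1$ for every $v$. In particular $\|h\|_\infty\le1$.

**Most items are good.** Call $i$ *good* if
$$\|E_i\|_1\le\zeta\tau,\qquad\|TW_i\|_2\le\zeta\beta^3,\qquad\max_{s\in S}|(TW_i)(s)|\le\zeta\tau.$$
The average of $\|E_i\|_1$ is at most $4B/n^2\le4\zeta^2\tau$. The average of $(TW_i)(s)^2$ over all $i,s$ is
$$n^{-4}\|YW\|_F^2\le n^{-2}\|W\|_{op}^2=O(1/n)=O(\beta^7).$$
By Markov's inequality, the three conditions fail on expected fractions $O(\zeta)$, $O(\beta^{1-\delta})$ and $O(\beta^{3/2-\delta})$ of the items. So with probability $1-o(1)$, the pivot and all but $o(n)$ items are good. It suffices to show that $\sigma_i\sigma_jf_i>0$ for good $i,j$.

**Paths of length two.** We have $(Y^2)_{is}/n=\beta\sigma_ih(s)+(TN_i)(s)$. For good $i$ and $s\in S$, this gives
$$\left|\frac{\sigma_i(Y^2)_{is}}{\tau n}-w(s)\right|\le2\zeta.\tag{9}$$
Two numbers within $2\zeta$ of a common value have product at least $-4\zeta^2$. Since $m$ is odd, the negative terms contributed by $S$ to $\sigma_i\sigma_jf_i$ have total size at most $|S|(4\zeta^2)^m=o(1)$.

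Let $L=\{s:|w(s)|>\zeta^{-1/2}\}$. This set is independent of $S$.

**Case 1: $|L|>\beta^{9/4}n$.** With probability $1-o(1)$, the list $S$ meets $L$. By (9), an element of $S\cap L$ contributes at least $(2\zeta)^{-m}=\omega(\beta^{-3})$ to $\sigma_i\sigma_jf_i$. The cubic term has absolute value at most $\beta^{-3}$. Hence $\sigma_i\sigma_jf_i>0$.

**Case 2: $|L|\le\beta^{9/4}n$.** Expand
$$\frac{(Y^3)_{ij}}{n^2}=\langle Y_i,TY_j\rangle=\beta^2\sigma_i\sigma_j\langle\sigma,h\rangle+\beta\sigma_i\langle h,N_j\rangle+\beta\sigma_j\langle h,N_i\rangle+\langle N_i,TN_j\rangle.$$
For the first term,
$$\langle\sigma,h\rangle=\beta+O(n^{-1/2}+B/n^2)=(1+o(1))\beta.$$
For the last term,
$$|\langle N_i,TN_j\rangle|\le|\langle TW_i,N_j\rangle|+|\langle E_i,TW_j\rangle|+\|E_i\|_1\|E_j\|_1\le(4\zeta+\zeta^2)\beta^3.$$
For the two middle terms, every good $i$ satisfies $|\langle h,W_i\rangle|=|\langle\sigma,TW_i\rangle|\le\zeta\beta^3$. Splitting the coordinates according to $L$ also gives
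$$|\langle h,E_i\rangle|\le\frac{\tau}{\beta\sqrt\zeta}\cdot\zeta\tau+2\beta^{9/4}=o(\beta^2).$$
So the cubic term of $f_i$ equals $\sigma_i\sigma_j+o(1)$, and $\sigma_i\sigma_jf_i\ge1-o(1)$. ∎

Together, Corollary 5.2 and Theorem 6.1 show that $3/2$ is the exact robustness exponent of threshold algorithms for two clusters and $n^{-1/7}\le\epsilon=o(1)$.
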